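# THE CRITICAL DIMENSION OF ADAPTIVE AVERAGING IN SGD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The weights of an SGD checkpoint average can be fixed in advance or chosen after inspecting the run. On convex quadratics with additive IID noise of bounded total variance, the two choices have the same minimax value when dimension is unrestricted. The known proof needs more dimensions than updates. We ask how many dimensions it takes to make feedback useless, and show that the answer is polylogarithmic in the horizon $T$. Consider any rate sequence, bounded by half the inverse smoothness, that is nonincreasing after an optional linear warmup. Then $O(\varepsilon^{-2}\log^2T\log(T/\varepsilon))$ dimensions limit the relative gain from feedback to $\varepsilon$. For a constant rate $\gamma$ and noise variance $\sigma^2$, we locate the transition. The best fixed weights have risk asymptotic to $\pi^2\gamma\sigma^2/(8\log^2T)$. Feedback removes almost all of this risk when $d\ll\log^2T$, and almost none when $d\gg\log^2T$. For Gaussian noise, the same transition occurs at $\log^3T$. One rule, which knows neither the Hessian nor the minimizer, achieves the gains below both thresholds. Between the thresholds, Gaussian noise is therefore far from the worst case.

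## 1 INTRODUCTION

Checkpoint averaging reduces the effect of gradient noise without changing the updates (Polyak & Juditsky, 1992). Saved checkpoints also allow the weights to be selected after training. Such a selection can exploit the realized noise, for instance by combining checkpoints whose errors point in opposite directions.

Anonymous (2026, Theorem 1) proves that this freedom leaves the minimax value on noisy quadratics unchanged when the worst case includes all finite dimensions. That proof copies each noise direction until a $T\times T$ empirical Gram matrix is close to the identity. Its quantitative form uses at least order $T/\varepsilon^2$ dimensions for relative accuracy $\varepsilon$. The paper observes that this size need not be necessary, and leaves small dimensions open beyond one update. We ask where the transition lies: **at what dimension does observing the trajectory stop improving the worst-case guarantee?**

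The transition occurs at a power of $\log T$, and the power depends on the noise class. Our contributions are:

- **A polylogarithmic sufficient dimension.** For a class of schedules containing constant, inverse-root, cosine and warmup-stable-decay rates, order $\log^3T$ dimensions suffice at any fixed accuracy (Theorem 1).
- **The fixed-weight value at a constant rate.** The value decays as $1/\log^2T$, and we identify its leading constant (Theorem 2).
- **Two sharp critical dimensions.** At a constant rate, the critical dimension is $\log^2T$ for finite-variance noise and $\log^3T$ for Gaussian noise (Theorem 3). A rule using only observed displacements attains the gains below these thresholds (Proposition 1).

### 1.1 Related work

The model, the fixed-weight risk formula and the use of a common spectral adversary are from Anonymous (2026). We replace that paper's Gram event by one separating direction. The underlying principle, that a margin survives in low dimension, is familiar from random projections (Arriaga & Vempala, 2006).

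Constant-rate averaging has risk $O(1/T)$ when the noise covariance is controlled by the Hessian (Bach & Moulines, 2013). With only a variance bound, the guarantee for uniform averaging does not tend to zero (Flammarion & Bach, 2015). Neu & Rosasco (2018) use decreasing weights for regularization, and Hagedorn & Jarre (2024) tune polynomial weights. Wei et al. (2026) and Bhaskara et al. (2026) analyze particular adaptive weightings. None of these works determines the dimension at which all adaptive weightings lose their advantage.

The convex hull of a $T$-step Gaussian random walk absorbs the origin up to dimension of order $\log T$ (Eldan, 2014; Tikhomirov & Youssef, 2017). Our problem concerns the distance to the hull, with adversarial curvatures and noise law, and has different thresholds. Repairing a separating direction on its bad time blocks, as we do in Appendix B.3, follows an idea of Tikhomirov and Youssef. Other borrowed tools are credited where they are used.

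## 2 SETTING AND SCOPE

**Instances and trajectories.** Fix $L,D,\sigma>0$. An instance of $\mathcal Q_d$ has dimension at most $d$, objective $F(x)=\frac12x^\top Hx$ with $0\preceq H\preceq LI$, and initialization with $\mathbb E\|x_0\|^2\le D^2$. Given prescribed rates, the iterates are
$$x_{t+1}=x_t-\gamma_t(Hx_t+\xi_t),\qquad 0\le t<T.$$
The noises are IID, centered and independent of $x_0$, with $\mathbb E\|\xi_t\|^2\le\sigma^2$. The subclass $\mathcal Q_d^{\rm G}$ has Gaussian noise with arbitrary covariance within this budget.

**Outputs and values.** The output is $\sum_{t=0}^Tw_tx_t$, with $w$ in the probability simplex $\Delta_T$. An adaptive rule selects $w$ from the whole trajectory. Let $V_d$ and $V_d^{\rm G}$ be the minimax expected losses of adaptive rules over $\mathcal Q_d$ and $\mathcal Q_d^{\rm G}$.

**Fixed weights.** Put $p_{s,t}(\lambda)=\prod_{s\le j<t}(1-\lambda\gamma_j)$ and
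$$a_t(\lambda)=\sqrt\lambda\,p_{0,t}(\lambda),\qquad c_t(\lambda)=\big(\sqrt\lambda\,\gamma_jp_{j+1,t}(\lambda)\mathbf 1_{j<t}\big)_{j<T}.$$
By Lemma 1 of Anonymous (2026) and its proof, the minimax value of fixed weights over either class, for every $d\ge2$, is
$$\mathcal V=\min_{w\in\Delta_T}\Big\{\underbrace{\frac{D^2}2\max_{0\le\lambda\le L}\Big(\sum_tw_ta_t(\lambda)\Big)^2}_{\text{initialization}}+\underbrace{\frac{\sigma^2}2\max_{0\le\lambda\le L}\Big\|\sum_tw_tc_t(\lambda)\Big\|^2}_{\text{noise}}\Big\}.\tag{1}$$
Thus $V_d^{\rm G}\le V_d\le\mathcal V$, and $V_d/\mathcal V$ is the fraction of risk that survives feedback.

**Quantifiers.** Hard instances may depend on $T$. All lower bounds hold for the path oracle, which knows $F$ and minimizes it over the realized hull. Constants $c,C>0$ are absolute unless stated otherwise and may change between lines.

## 3 A POLYLOGARITHMIC SUFFICIENT DIMENSION

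**Theorem 1 (Sufficient dimension for general schedules).** *Let $T\ge2$ and $0<\gamma_t\le1/(2L)$, with $\gamma_t/(t+1)$ nonincreasing. For every $\varepsilon\in(0,1)$,*
$$\boxed{d\ge C\varepsilon^{-2}\log^2T\,\log(T/\varepsilon)\quad\Longrightarrow\quad(1-\varepsilon)\mathcal V\le V_d^{\rm G}\le V_d\le\mathcal V.}$$

The schedule condition permits linear warmup followed by any nonincreasing sequence. The dimension bound does not depend on the schedule or on $L,D,\sigma$.

**Why one direction controls every average.** Write $z_t=H^{1/2}x_t$. Since $\frac12\|z\|^2\ge\langle v,z\rangle-\frac12\|v\|^2$, every vector $v$ satisfies
$$\min_{w\in\Delta_T}F\Big(\sum_tw_tx_t\Big)\ge\min_t\langle v,z_t\rangle-\tfrac12\|v\|^2.\tag{2}$$
The vector may depend on the noise. Only $T+1$ inner products need to be controlled.

For the common spectral adversary, the optimal fixed average of the $z_t$ gives a $v$ with the correct inner products in expectation. Their fluctuations can be much larger than their means. We therefore reserve an $\varepsilon$ fraction of the noise for $O(\log T)$ auxiliary curvatures, one per dyadic time scale. These add a margin of order $\varepsilon/\log T$ in units of the fluctuation of one coordinate. Concentration and a union bound then give the stated dimension (Appendix A).

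## 4 SHARP THRESHOLDS FOR CONSTANT RATES

In this section, $\gamma_t=\gamma\le1/(2L)$. The positive parameters $L,D,\sigma,\gamma$ are fixed as $T\to\infty$.

### 4.1 The fixed-weight benchmark

**Theorem 2 (Constant-rate minimax value).**
$$\boxed{\mathcal V=(1+o(1))\,\frac{\pi^2\gamma\sigma^2}{8\log^2T}.}$$
*Weights proportional to $1/t$ on $\lceil\log^3T\rceil<t\le T$ attain this value asymptotically.*

An average concentrated near time $t$ is vulnerable to noise at curvature $1/(\gamma t)$. Harmonic weights give each time scale mass of order $1/\log T$. Each curvature then causes loss of at most the order of that mass squared.

### 4.2 Two critical dimensions

**Theorem 3 (Critical dimensions).** *For any sequence $d=d(T)$,*
$$\boxed{\frac{V_d}{\mathcal V}\to\begin{cases}0,&d/\log^2T\to0,\\1,&d/\log^2T\to\infty,\end{cases}\qquad\frac{V_d^{\rm G}}{\mathcal V}\to\begin{cases}0,&d/\log^3T\to0,\\1,&d/\log^3T\to\infty.\end{cases}}$$

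The horizon dependence in Theorem 1 is therefore optimal for Gaussian noise. Gaussian noise is least favorable both for fixed weights and in unrestricted dimension. Nevertheless, $V_d^{\rm G}/V_d\to0$ throughout $\log^2T\ll d\ll\log^3T$.

The vanishing ratios are attained by an explicit rule. Define
$$J=\Big\lfloor\frac{\log_2T}{400}\Big\rfloor,\quad t_0=2^J,\quad n=t_0^2,\quad N=n^5,\quad\mathcal K=\operatorname{conv}\{x_t:t_0\le t\le N\}.\tag{3}$$

> **Algorithm 1.** Measure the iterates in units of $\gamma\sigma$. If the dimension exceeds $\log^3T$, use the weights of Theorem 2. Otherwise, apply the first case that holds.
>
> 1. If $\|x_{t_0}-x_0\|>N$, return $x_N$.
> 2. If $\max_{t\le N}\|x_t-x_0\|>N^3$, return $x_{t_0}$.
> 3. Find $\hat g$ and $0\preceq\hat H\preceq I$ minimizing
> $$\sum_{t<T}\|x_t-x_{t+1}-\hat g-\hat H(x_t-x_0)\|^2+\|\hat g\|^2+\|\hat H\|_F^2.$$
> Return a minimizer over $\mathcal K$ of $\hat F(x)=\hat g^\top(x-x_0)+\frac12(x-x_0)^\top\hat H(x-x_0)$.

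The rule solves at most two convex programs. Its weights depend only on displacements, so it does not exploit the centering of the class.

**Proposition 1 (Guarantee below the thresholds).** *There is $T_0$, depending only on the fixed parameters, such that for all $T\ge T_0$ and $d\ge1$, Algorithm 1 has risk at most*
$$C\gamma\sigma^2\min\Big\{\frac d{\log^4T},\,T^{-c/d}\Big\}\ \text{ on }\mathcal Q_d,\qquad C\gamma\sigma^2\frac d{\log^5T}\ \text{ on }\mathcal Q_d^{\rm G}.$$

In every fixed dimension, feedback thus turns a logarithmic rate into a polynomial one.

**Why feedback helps.** For Gaussian noise, an early harmonic average has error of order $\sqrt d/\log T$ in the norm defined by the checkpoint covariance. Reweighting polynomially many later checkpoints can shift their mean by order $\sqrt{\log T}$ in that norm, in any direction. Late mass of order $\sqrt d/\log^{3/2}T$ therefore cancels the early error. Only this small mass carries new error. General noise may lack large deviations in the required direction. A different norm and a product reweighting give late mass of order $\sqrt d/\log T$ (Appendix C).

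**Why skewed noise is harder.** Our hard instance has rare positive jumps and a small negative drift in each coordinate. Convex weights cannot reverse a jump. Only the drift is available for cancellation, and it becomes negligible when $d\gg\log^2T$ (Appendix B.3).

## 5 DISCUSSION AND IMPLICATIONS

For the schedules of Theorem 1, the fixed-weight value is an accurate benchmark for adaptive averaging even when updates greatly outnumber parameters. Below the critical dimension, that benchmark can overstate the attainable risk by an unbounded factor.

The thresholds are asymptotic, and the constants in Algorithm 1 are chosen for the proof. We impose only a total-variance budget, without an inverse-curvature budget or adaptive batches. We do not determine the ratio inside the critical windows or the optimal exponent at fixed $d$. It also remains open whether order $\log^2T$ dimensions suffice for $V_d$ under every schedule in Theorem 1.

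## GUIDE TO CLAIMS AND PROOFS

Appendix A proves Theorem 1, which gives the Gaussian limit one in Theorem 3. Appendix B proves Theorem 2 and the other limit one. Appendix C bounds the path oracle, and Appendix D transfers the bounds to Algorithm 1. Together they prove Proposition 1 and, with Theorem 2, both limits zero. No claim relies on numerical computation. Auxiliary symbols are local to each proof.

## A GENERAL SCHEDULES

We prove Theorem 1 with $1-6\varepsilon$ in place of $1-\varepsilon$, for $\varepsilon<1/6$. Rescaling $\varepsilon$ gives the statement. All entries of $a_t$ and $c_t$ are nonnegative.

**1. One curvature per time scale.** For $t\ge1$, set
$$\Gamma_t=\sum_{j<t}\gamma_j,\qquad S_t=\sum_{j<t}\gamma_j^2,\qquad m_t^2=S_t\min\{L,1/\Gamma_t\}.$$
The schedule condition and Cauchy–Schwarz give $\gamma_j\le2\Gamma_{j+1}/(j+1)\le2S_{j+1}/\Gamma_{j+1}$.

Split the sum defining $\|c_t(\lambda)\|^2$. Indices with $\Gamma_{j+1}>\Gamma_t/2$ contribute at most $4S_t/\Gamma_t$, because $\lambda\sum_j\gamma_jp_{j+1,t}\le1$. The others contribute at most $\lambda e^{-\lambda\Gamma_t}S_t\le S_t/\Gamma_t$. The whole sum is also at most $LS_t$. Hence
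$$\|c_t(\lambda)\|^2\le5m_t^2\qquad(0\le\lambda\le L).\tag{A.1}$$

For each power of two $s\le T$, including $s=1$, put $\lambda^{(s)}=\min\{L,1/\Gamma_s\}$. Let $e_s$ be the unit vector $(\gamma_j\mathbf 1_{j<s})_j/\sqrt{S_s}$. If $s\le t<2s$, then $\gamma_j\le2\gamma_{\lfloor j/2\rfloor}$ gives $\Gamma_t\le4\Gamma_s$ and $S_t\le8S_s$. Using $1-x\ge4^{-x}$ on $[0,1/2]$,
$$\langle e_s,c_t(\lambda^{(s)})\rangle\ge4^{-4}m_s\ge4^{-5}m_t.\tag{A.2}$$

**2. A common adversary with few initialization coordinates.** Let
$$\mathcal G=\{L(1+\varepsilon)^i/(2T):i=0,1,\ldots\}\cap[0,L].$$
Rounding $\lambda\ge L/(2T)$ down to this grid reduces each $a_t$ by at most a factor $\sqrt{1+\varepsilon}$. Below $L/(2T)$, each $a_t$ is nondecreasing, since its logarithmic derivative is at least $1/(2\lambda)-2\Gamma_T\ge0$. Restricting the first maximum in (1) to $\mathcal G$ therefore gives a value $U\ge\mathcal V/(1+\varepsilon)$.

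Replace the two maxima by maxima over probability measures $\pi$ on $\mathcal G$ and $\mu$ on $[0,L]$. The payoff is continuous, convex in $w$ and affine in $(\pi,\mu)$, on compact convex sets. It thus has a saddle point $(w^*;\pi,\mu)$ (Sion, 1958). Write $a^*=\sum_tw_t^*a_t$ and $c^*=\sum_tw_t^*c_t$. Then $\sigma^2\|c^*(\lambda)\|^2\le2U$ for all $\lambda$, and
$$D^2\!\int(a^*)^2d\pi+\sigma^2\!\int\|c^*\|^2d\mu=2U,\qquad D^2\!\int a^*a_t\,d\pi+\sigma^2\!\int\langle c^*,c_t\rangle d\mu\ge2U.\tag{A.3}$$
The second relation, valid for every $t$, is first-order optimality of $w^*$.

**3. The instance and the direction.** For each $\lambda\in\mathcal G$, include a noiseless coordinate of curvature $\lambda$, initialized at $D\sqrt{\pi(\lambda)}$. Its entry in $v$ is $D\sqrt{\pi(\lambda)}\,a^*(\lambda)$.

Add $k$ zero-initialized coordinates, drawing pairs $(\lambda_i,b_i)$ independently:

- With probability $1-\varepsilon$, take $\lambda_i\sim\mu$ and $b_i=c^*(\lambda_i)$.
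- Otherwise, take a uniform power of two $s\le T$, with $\lambda_i=\lambda^{(s)}$ and $b_i=\sqrt{2U}e_s/\sigma$.

Coordinate $i$ has curvature $\lambda_i$ and noise sequence $-\sigma G_i/\sqrt k$, with independent $G_i\sim N(0,I_T)$. Every draw satisfies the class budgets. Set $v_i=\sigma\langle b_i,G_i\rangle/\sqrt k$. Averaging over the draws and the noise, $\mathbb E\|v\|^2\le2(1+\varepsilon)U$. Moreover,
$$\langle v,z_t\rangle=D^2\int a^*a_t\,d\pi+\frac1k\sum_{i\le k}\sigma^2\langle b_i,G_i\rangle\langle c_t(\lambda_i),G_i\rangle.$$
At $t=0$, this is deterministic and at least $2U$. For $t\ge1$, (A.2) and (A.3) bound its mean below by
$$2(1-\varepsilon)U+c\varepsilon\sigma\sqrt U\,m_t/\log T.$$

By (A.1), the IID summands have subexponential norm at most $K=C\sigma\sqrt Um_t$. Bernstein's inequality bounds the probability that their average deviates by $\delta K$, for $\delta\le1$, by $2e^{-ck\delta^2}$ (Vershynin, 2012, Corollary 5.17). Take $k=\lceil C\varepsilon^{-2}\log^2T\log(T/\varepsilon)\rceil$. A union bound gives $\min_t\langle v,z_t\rangle\ge2(1-\varepsilon)U$ with probability at least $1-\varepsilon$.

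Apply (2) on this event and use $F\ge0$ elsewhere. The expected oracle loss is at least
$$2(1-\varepsilon)^2U-(1+\varepsilon)U\ge(1-6\varepsilon)\mathcal V.$$
Some realization of the curvatures attains this bound. Its dimension is $k+O(\varepsilon^{-1}\log T)$. □

## B THE CONSTANT-RATE VALUE AND A SKEWED ADVERSARY

### B.1 Normalization and harmonic averages

For Appendices B–D, divide the iterates by $\gamma\sigma$ and replace $H$ by $\gamma H$. Risks are divided by $\gamma\sigma^2$. We keep the names $L\le1/2$ and $D$ for the rescaled budgets, and write $\ell=\log T$. Then
$$x_t=A^tx_0+Y_t,\qquad Y_t=\sum_{u<t}A^u\eta_{t-1-u},\qquad A=I-H,\qquad\mathbb E\|\eta\|^2\le1.$$
With $\|x\|_H^2=x^\top Hx$, diagonalization gives
$$\|A^tx\|_H^2\le\frac{\|x\|^2}t,\qquad\mathbb E\|Y_t\|_H^2=\sum_{u<t}\mathbb E\|A^u\eta\|_H^2\le1,\qquad\mathbb E\|Y_t\|^2\le t.\tag{B.1}$$

Hilbert's inequality (Hardy et al., 1952, Chapter IX) states that
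$$\sum_{j\ge0}\Big(\sum_{u\ge0}\frac{|k_u|}{u+j+1}\Big)^2\le\pi^2\sum_uk_u^2.\tag{B.2}$$
Harmonic weights on $(a,b]$ are $w_t=1/(ht)$, where $h=\sum_{a<t\le b}1/t$. Applying (B.2) to $k_u=\langle v,A^u\eta\rangle\mathbf 1_{u<b}$ for each $v$, and taking expectations, gives
$$\operatorname{Cov}\Big(\sum_tw_tY_t\Big)\preceq\frac{\pi^2}{h^2}\operatorname{Cov}(Y_b).\tag{B.3}$$

### B.2 The upper bound in Theorem 2

For $y>0$, define
$$g(y)=\int_0^\infty\frac{e^{-x}}{x+y}dx=\int_0^\infty\frac{e^{-xy}}{1+x}dx=\int_y^\infty e^{y-s}\frac{ds}s.$$
The middle representation gives
$$\|g\|_2^2=\int_0^\infty\!\!\int_0^\infty\frac{dx\,dx'}{(1+x)(1+x')(x+x')}=\int_0^\infty\frac{\log x}{x^2-1}dx=\frac{\pi^2}4.$$

Use harmonic weights on $(a,T]$ with $a=\lceil\ell^3\rceil$, so that $h\sim\ell$. The initialization term in (1) is at most $D^2/a$. The noise term is
$$\frac1{2h^2}\max_\lambda\lambda\sum_jb_j^2,\qquad b_j=\sum_{u\ge0:\,a<u+j+1\le T}\frac{(1-\lambda)^u}{u+j+1}.$$
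If $\lambda>1/\ell$, then $b_j\le1/(\lambda\max\{a,j+1\})$, so $\lambda\sum_jb_j^2\le2/\ell^2$.

If $0<\lambda\le1/\ell$, apply Jensen's inequality to $1/(x+y)$ on each unit square. This gives $b_j\le e^\lambda\int_j^{j+1}g(\lambda y)dy$, and hence $\lambda\sum_jb_j^2\le e^{2/\ell}\pi^2/4$. The risk is at most $(1+o(1))\pi^2/(8\ell^2)$.

### B.3 A matching lower bound above dimension $\log^2T$

**Proposition B.1 (Gamma-noise lower bound).** *If $d/\ell^2\to\infty$, then $\liminf\ell^2V_d\ge\pi^2/8$.*

Since $V_d\le\mathcal V$, this completes Theorem 2 and shows that $V_d/\mathcal V\to1$.

*Proof.* Fix a nonzero continuous $\varphi\ge0$ with compact support in $(0,\infty)$, and a level $0<\omega<\int\varphi g$. Constants in this proof may depend on these choices.

**1. The instance.** Set
$$\kappa=\frac{\sqrt{d/2}}\ell\to\infty,\qquad m=\kappa^2\ell,\qquad\theta=\frac1{\kappa\ell},\qquad k=\lceil m(\ell+\log\ell)\rceil.$$
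Then $m\theta=\kappa$, $k\theta\sim\kappa\ell$, and $k+1\le d$ for large $T$.

Coordinate $0$ is noiseless, with curvature $1/\ell$ and initial value $D$. Coordinate $i\in\{1,\ldots,k\}$ starts at zero and has
$$\lambda_i=Le^{-i/m},\qquad\eta_{j,i}=\frac{G_{ij}-\theta\lambda_i}{\sqrt{k\theta\lambda_i}}.$$
Here the $G_{ij}$ are independent Gamma variables with shape $\theta\lambda_i$ and unit scale. The total noise variance is one. Summing the geometric drift gives, on every path,
$$z_{t,i}\ge\frac{P_{t,i}-\theta}{\sqrt{k\theta}},\qquad P_{t,i}=\sum_{j<t}(1-\lambda_i)^{t-1-j}G_{ij}\ge0.\tag{B.4}$$

**2. A direction that works at most times.** Put $q_i=\sum_{j<T}\varphi(\lambda_ij)G_{ij}$. Its mean is $O(\theta)$, and its variance is $\theta\lambda_i\sum_{j<T}\varphi(\lambda_ij)^2=O(\theta)$. All but $o(k)$ curvatures are below $1/\ell$. Riemann sums therefore give
$$\mathbb E\|q\|_1\le C\kappa\ell,\qquad\mathbb E\|q\|_2^2\le(1+o(1))\kappa\ell\|\varphi\|_2^2.\tag{B.5}$$

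By the last representation of $g$, we can fix $\varepsilon\in(0,1/2)$ and $K>1$ such that
$$\int_{1/K}^K\frac{ds}s\int_0^s\varphi(y)e^{y-e^\varepsilon s}dy>\omega.\tag{B.6}$$
Let $t_a=\ell e^{a\varepsilon}$, and consider the $O(\ell)$ integers $a\ge0$ with $t_a\le T$. For $t_a\le t\le t_{a+1}$,
$$\sum_iq_iP_{t,i}\ge W_a:=\sum_i\sum_{j<t_a}\varphi(\lambda_ij)(1-\lambda_i)^{e^\varepsilon t_a-j}G_{ij}^2.$$

In $\mathbb EW_a/\kappa$, use $\mathbb EG_{ij}^2\ge\theta\lambda_i$ and retain the indices with $\lambda_it_a\in[1/K,K]$. These points cover that interval with logarithmic spacing $1/m$, and have $\lambda_i\le K/\ell$. The resulting Riemann sums converge to the integral in (B.6), uniformly in $a$.

A sum of independent nonnegative variables $X_i$ falls $r$ below its mean with probability at most $\exp(-r^2/(2\sum_i\mathbb EX_i^2))$ (Maurer, 2003). Since $\mathbb EG_{ij}^4\le12\,\mathbb EG_{ij}^2$, the second moments of the terms of $W_a$ sum to at most $C\,\mathbb EW_a$. Hence
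$$\Pr(W_a<\kappa\omega)\le e^{-c\kappa}.\tag{B.7}$$

**3. Repairing the remaining times.** The sets $B_a=\{i:e^{-\varepsilon}<\lambda_it_a\le1\}$ are disjoint, and each has at least $\varepsilon m/2$ elements. Let
$$M_a=\max_{i\in B_a}\sum_{j<t_a}G_{ij}.$$
Each inner sum is Gamma with some shape $p\ge\theta/2$. Its distribution function is at most $x^p/\Gamma(1+p)\le(2x)^p$. Thus $\Pr(M_a\le x)\le(2x)^{\varepsilon\kappa/4}$ for $x\le1/2$, and $\mathbb EM_a^{-4}\le C$ for large $T$.

Whenever $W_a<\kappa\omega$, add $16\kappa\omega/M_a$ to the entry of $q$ attaining $M_a$. Call the result $\tilde q$. That coordinate has $P_{t,i}\ge M_a/16$ throughout $[t_a,t_{a+1}]$. Consequently,
$$\sum_i\tilde q_iP_{t,i}\ge\kappa\omega\qquad\text{for all }\ell\le t\le T\text{, almost surely}.$$
By Cauchy–Schwarz and (B.7), both $\mathbb E\|\tilde q-q\|_1$ and $\mathbb E\|\tilde q-q\|_2^2$ are at most $C\ell\kappa^2e^{-c\kappa}=o(\kappa\ell)$. So $\tilde q$ also satisfies (B.5).

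**4. The margin.** Set $v_i=\sqrt{k\theta}\,\tilde q_i/(\kappa\ell^2)$ for $i\ge1$, and $v_0=4\omega/(D\ell^{3/2})$. The term $v_0z_{t,0}$ is always nonnegative, and is at least $\omega/\ell^2$ for $t\le\ell$. By (B.4) and (B.5),
$$\min_t\langle v,z_t\rangle\ge\frac{\omega-\theta\|\tilde q\|_1/\kappa}{\ell^2},\qquad\mathbb E\|v\|^2\le\frac{\|\varphi\|_2^2+o(1)}{\ell^2}.$$
The drift term $\theta\|\tilde q\|_1/\kappa$ has mean $O(1/\kappa)$. Thus (2) gives $\liminf\ell^2V_d\ge\omega-\frac12\|\varphi\|_2^2$. Let $\omega\uparrow\int\varphi g$, and then let $\varphi\to g$ in $L^2$. The bound tends to $\frac12\|g\|_2^2=\pi^2/8$. □

## C THE PATH ORACLE BELOW THE THRESHOLDS

We use the parameters in (3), with $T$ sufficiently large. Let $\mathcal F_t$ be generated by $x_0,\eta_0,\ldots,\eta_{t-1}$.

### C.1 Canceling early error with late checkpoints

Let $Y'=\sum_{u<n}A^u\eta_u'$ use fresh noises, with expectation $\mathbb E'$. Call a function $f(\eta_0',\ldots,\eta_{n-1}')$ *admissible* if
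$$f\ge0,\qquad\mathbb E'f=1,\qquad\mathbb E'[f^2(1+\|Y'\|_H^2)]\le n^2.$$
The vectors $\mathbb E'[fY']$ form an analogue of a zonoid trimmed region (Koshevoy & Mosler, 1997).

**Lemma C.1 (Cancellation).** *Suppose $\eta_0,\ldots,\eta_{n-1}$ measurably determine $\varepsilon\in[0,\infty]$. On $\{\varepsilon\le1\}$, suppose they also determine $y\in\operatorname{conv}\{Y_t:t_0<t\le n\}$ and an admissible $f$ with $y+\varepsilon\mathbb E'[fY']=0$. Then*
$$\mathbb E\min_{\mathcal K}F\le CJ^{-2}\,\mathbb E\min\{\varepsilon^2,1\}+C(1+D^2)/t_0.$$

*Proof.* Let $w$ be harmonic on $(n^4,N]$, and put $\bar x=\sum_tw_tx_t$. By (B.1) and (B.3),
$$\mathbb E[\|\bar x\|_H^2\mid\mathcal F_n]\le CJ^{-2}+2\|x_n\|^2/n^4.\tag{C.1}$$
On $\{\varepsilon>1\}$, use $\bar x$.

On $\{\varepsilon\le1\}$, let $x^{\rm e}$ average the iterates with the weights defining $y$. Set $f_t=f(\eta_{t-1},\ldots,\eta_{t-n})$ and $R_t=(f_t-1)x_t-\mathbb E'[fY']$. The cancellation hypothesis gives
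$$X:=x^{\rm e}+\varepsilon\sum_tw_tf_tx_t=(x^{\rm e}-y)+\varepsilon\bar x+\varepsilon\sum_tw_tR_t.$$
The coefficients of the iterates in $X$ are nonnegative and sum to at least one. Normalizing them gives a point of $\mathcal K$ with loss at most $F(X)$.

The first term satisfies $\|x^{\rm e}-y\|_H^2\le\|x_0\|^2/t_0$. The second is controlled by (C.1). For the third, $x_t-A^nx_{t-n}$ is a copy of $Y'$ independent of $\mathcal F_{t-n}$. Thus
$$\mathbb E[R_t\mid\mathcal F_{t-n}]=0,\qquad\mathbb E[\|R_t\|_H^2\mid\mathcal F_{t-n}]\le Cn^2(1+\|x_{t-n}\|_H^2).$$
Terms at least $n$ apart are orthogonal, and $\sum_tw_t^2\le n^{-4}$. The third term therefore contributes at most $C(1+D^2)/n$. □

### C.2 Gaussian noise

Let $y$ be the harmonic average of $Y_t$ on $(t_0,n]$. Put $\Sigma=\operatorname{Cov}(Y')$ and $\varepsilon^2=y^\top\Sigma^\dagger y/J$. By (B.3), $y$ lies in the range of $\Sigma$ almost surely, and $\mathbb E\varepsilon^2\le Cd/J^3$.

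If $y=0$, take $f=1$. Otherwise, set
$$b=-\Sigma^\dagger y/\varepsilon,\qquad f=\exp(\langle b,Y'\rangle-J/2).$$
Since $b^\top\Sigma b=J$, we have $\mathbb E'f=1$, $\mathbb E'[fY']=-y/\varepsilon$ and $\mathbb E'f^2=e^J$. Under the density $e^{-J}f^2$, the law of $Y'$ is $N(2\Sigma b,\Sigma)$. Because $\operatorname{tr}(H\Sigma)\le1$,
$$\mathbb E'[f^2(1+\|Y'\|_H^2)]\le e^J(2+4J)\le n^2.$$
Lemma C.1 gives
$$\mathbb E\min_{\mathcal K}F\le Cd/J^5+C(1+D^2)/t_0.\tag{C.2}$$

### C.3 Arbitrary finite-variance noise

We prove that
$$\mathbb E\min_{\mathcal K}F\le Cd/J^4+C(1+D^2)/t_0.\tag{C.3}$$
For a generic noise value $\eta$, write $\zeta_u=A^u\eta$, $0\le u<n$. Work in the span of the supports of these vectors, and replace $d$ by its dimension. If $d=0$, take $\varepsilon=0$ and $f=1$ in Lemma C.1. If $d>J^2$, take $\varepsilon=\infty$. Otherwise, put
$$\alpha=\frac J{32d},\qquad\Lambda=\frac J{\sqrt d}\ge1.$$

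**1. A norm adapted to the noise.** We use a change of position in the manner of Lewis (1978) and Maronna (1976). With $\Phi(x)=x-\log(1+x)$, minimize
$$\sum_u\mathbb E\,\Phi(\|M\zeta_u\|)-\alpha\log|\det M|$$
over invertible $M$. The first term grows linearly in $\|M\|$ because the supports span the space. The objective thus diverges as $\|M\|\to\infty$ or $\det M\to0$, so a minimizer exists.

At a minimizer, define $(x,x')=\langle Mx,Mx'\rangle$, with norm $|\cdot|$. Differentiation along $(I+tbb^\top)M$ shows that every $e$ with $|e|=1$ satisfies
$$\mathbb EQ_e=\alpha,\qquad\text{where}\quad Q_e(\eta)=\sum_u\frac{(e,\zeta_u)^2}{1+|\zeta_u|}\le S(\eta):=\sum_u\frac{|\zeta_u|^2}{1+|\zeta_u|}.\tag{C.4}$$
Summing over an orthonormal basis gives $\mathbb ES=\alpha d=J/32$.

**2. Discarding windows with large jumps.** Let $s$ range over the $J$ values $2t_0,4t_0,\ldots,n$. Define
$$\bar Y_s=\frac2s\sum_{s/2<t\le s}Y_t=\sum_{j<s}U_{s,j}(\eta_j),\qquad U_{s,j}(\eta)=\frac2s\sum_{u:\,s/2<u+j+1\le s}\zeta_u.$$
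Call $s$ *good* if $S(\eta_j)\le s$ for all $j<s$. Let $k$ be the number of good windows.

Put $M_j(\eta)=\#\{s:j<s<S(\eta)\}$, so that $J-k\le\sum_jM_j(\eta_j)$. If $M_j\ge1$, then $j+1<S$ and $2^{M_j}\le2S/(j+1)$. Also, $i^2\le6(2^{i/2}-1)$ for integers $i\ge0$. Hence, for each $\eta$,
$$\sum_j(2^{M_j/2}-1)\le3S,\qquad\sum_jM_j^2\le18S.\tag{C.5}$$
Independence gives $\mathbb E2^{(J-k)/2}\le e^{3J/32}$. By Markov's inequality, $\Pr(k<J/2)\le e^{-J/20}$.

**3. Fluctuations of the truncated windows.** Set
$$\tilde U_{s,j}=U_{s,j}\mathbf 1_{S\le s},\qquad m_s=\sum_j\mathbb E\tilde U_{s,j},\qquad Z_s=\sum_j\tilde U_{s,j}(\eta_j)-m_s.$$
For good $s$, we have $\bar Y_s=Z_s+m_s$.

Fix a unit vector $e$. Summing over dyadic $s\ge\max\{u+j+1,S\}$ gives
$$\chi_j(\eta):=\sum_s|(e,\tilde U_{s,j})|\le8\sum_u\frac{|(e,\zeta_u)|}{u+j+1+S}.$$
The indices with $|\zeta_u|\le1$ satisfy $\sum(e,\zeta_u)^2\le2Q_e$. By Cauchy–Schwarz, they contribute at most $16$ to this bound. By (B.2), the squares of their contributions sum over $j$ to at most $CQ_e$.

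The other indices satisfy $\sum(1+|\zeta_u|)\le4S$, and hence $\sum|(e,\zeta_u)|\le2\sqrt{Q_eS}$. They contribute at most $16\sqrt{Q_eS}/(j+1+S)$. Combining the two parts,
$$\chi_j\le32,\qquad\sum_j\mathbb E\chi_j^2\le C\alpha.\tag{C.6}$$

Let $G(e)=\sum_s|(e,Z_s)|$. Independence and (C.6) give $\sum_s\mathbb E(e,Z_s)^2\le C\alpha$. Thus $\mathbb EG(e)\le C\sqrt{J\alpha}\le C\Lambda$.

Following Yurinskii (1974), reveal the noises one at a time. The $j$th martingale difference of $G(e)$ has absolute value at most $\chi_j(\eta_j)+\mathbb E\chi_j\le64$. Its conditional variance is at most $4\mathbb E\chi_j^2$. The inequality $e^x\le1+x+(x/b)^2e^b$, for $|x|\le b$, yields
$$\mathbb E\exp\{\theta(G(e)-\mathbb EG(e))\}\le\exp\{C\alpha\exp(64\theta)\}.$$
Choose $\theta=\log(2\sqrt d)/64$. The right side is then at most $\exp(C\Lambda)$. Take $\tau=C_1\Lambda$ with a sufficiently large absolute $C_1\ge1$. Since $x_+^2\le2\theta^{-2}\exp(\theta x)$, $\theta\ge c$ and $\Lambda\ge1$,
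$$\mathbb E(G(e)-\tau)_+^2\le C\exp(-128\theta\Lambda)\le C/d.\tag{C.7}$$

**4. Representing the fluctuation by bounded functions.** Define a measure $\nu$ on the unit sphere by
$$\int\varphi\,d\nu=\sum_u\mathbb E\Big[\varphi\Big(\frac{\zeta_u}{|\zeta_u|}\Big)\frac{|\zeta_u|^2}{1+|\zeta_u|}\Big],$$
where zero vectors contribute nothing. By (C.4), its mass is $\alpha d$, and $\int(e,x)e\,d\nu(e)=\alpha x$ for all $x$.

Put $Z=\sum_{s\text{ good}}Z_s$, so that $|(e,Z)|\le G(e)$. Let $\operatorname{clip}$ denote projection onto $[-\tau,\tau]$, and set
$$Z'=\frac1\alpha\int\big[(e,Z)-\operatorname{clip}(e,Z)\big]e\,d\nu,\qquad\rho(e)=\frac{\operatorname{clip}(e,Z)+(e,Z')}\alpha.$$
Then $Z=\int\rho(e)e\,d\nu$. Cauchy–Schwarz gives $|Z'|^2\le\alpha^{-1}\int(G(e)-\tau)_+^2d\nu$, so $\mathbb E|Z'|^2\le C$ by (C.7). Thus $R=4(\tau+|Z'|)/\alpha$ satisfies
$$R\ge128,\qquad\sup|\rho|\le R/4,\qquad\mathbb ER^2\le Cd.$$

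From now on, hold the early noises fixed and write $\mathbb E'$ for expectation over a fresh $\eta$. The functions $\rho_u(\eta)=\rho(\zeta_u/|\zeta_u|)\,|\zeta_u|/(1+|\zeta_u|)$ obey
$$Z=\sum_u\mathbb E'[\rho_u\zeta_u],\qquad|\rho_u|\le R/4,\qquad\sum_u\rho_u^2\le R^2S/16.\tag{C.8}$$

**5. Representing the truncation drift.** Since $U_{s,j}$ is centered,
$$m_s=-\sum_u\kappa_{s,u}\mathbb E'[\zeta_u\mathbf 1_{S>s}],\qquad\kappa_{s,u}=\frac2s\#\{j\ge0:s/2<u+j+1\le s\}\le\mathbf 1_{u<s}.$$
Put $\psi_u(\eta)=\sum_{s\text{ good}}\kappa_{s,u}\mathbf 1_{S(\eta)>s}$. Then
$$\sum_{s\text{ good}}m_s=-\sum_u\mathbb E'[\psi_u\zeta_u],\qquad0\le\psi_u\le M_u\le J,\qquad\mathbb E'\psi_u\le\sum_s\frac{\mathbb ES}s\le1.\tag{C.9}$$
The sign matters here: the drift is canceled by giving large jumps more weight, which preserves nonnegativity.

**6. The reweighting.** Let $g_u=(\psi_u-\rho_u)/R$ and
$$f=\prod_{u<n}\big(1+g_u(\eta_u')-\mathbb E'g_u\big).$$
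The factors are independent, have mean one, and lie in $[0,J+2]$. By (C.5), (C.8) and (C.9),
$$\sum_u\mathbb E'g_u^2\le(36/R^2+1/8)\,\mathbb ES\le J/32.$$
Thus $\mathbb E'f^2\le e^{J/32}$. Using $\|Y'\|_H^2\le n\sum_u\|A^u\eta_u'\|_H^2$ and (B.1), we also get
$$\mathbb E'[f^2\|Y'\|_H^2]\le n(J+2)^2e^{J/32}.$$
Since $n=4^J$, the function $f$ is admissible for large $T$. Finally, (C.8) and (C.9) give
$$\mathbb E'[fY']=\sum_u\mathbb E'[g_u\zeta_u]=-\frac1R\sum_{s\text{ good}}\bar Y_s.$$

If $k\ge J/2$, take $y=k^{-1}\sum_{s\text{ good}}\bar Y_s$ and $\varepsilon=R/k$. Otherwise, take $\varepsilon=\infty$. Then
$$\mathbb E\min\{\varepsilon^2,1\}\le4\,\mathbb ER^2/J^2+e^{-J/20}\le Cd/J^2.$$
Lemma C.1 proves (C.3). □

### C.4 Fixed dimension

Suppose $d<J/2$. At curvature $\lambda$, the uniform average over $(s/2,s]$ has $s$ noise coefficients, each at most $\min\{1,2/(\lambda s)\}$. Its noise loss per unit variance is at most $2\min\{\lambda s,1/(\lambda s)\}$.

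Each positive eigenvalue satisfies $|\log_2(\lambda s)|<J/(4d)$ for at most $J/(2d)+1$ of the $J$ dyadic windows. Some window therefore avoids all eigenvalues, and
$$\mathbb E\min_{\mathcal K}F\le2\cdot2^{-J/(4d)}+D^2/t_0.\tag{C.10}$$

## D FROM THE ORACLE TO OBSERVED DISPLACEMENTS

**Lemma D.1 (Cost of fitting the objective).** *There is an absolute $c>0$ such that, for $d\le\ell^3$ and $T\ge T_0(D)$, the output $\hat x$ of Algorithm 1 satisfies $\mathbb EF(\hat x)\le\mathbb E\min_{\mathcal K}F+T^{-c}$.*

*Proof.* In this proof, $C$ may depend on $D$. Recall that $N\le T^{1/40}$ and $t_0\ge T^{1/400}/2$.

**1. A self-normalized bound.** We use a standard least-squares argument (Lai & Wei, 1982). Let $\phi_i\in\mathbb R^{d+1}$ be predictable. Let $\epsilon_i$ be martingale differences with conditional second moments at most $s$. Put
$$M=\sum_i\epsilon_i\phi_i^\top,\qquad W=I+\sum_i\phi_i\phi_i^\top,\qquad R=\operatorname{tr}(MW^{-1}M^\top).$$
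Adding observation $i$ increases $R$ in conditional expectation by at most $s\,\phi_i^\top W_{\rm new}^{-1}\phi_i\le s\log(\det W_{\rm new}/\det W_{\rm old})$. Summation and Cauchy–Schwarz give, simultaneously for all matrices $B$,
$$\begin{gathered}\mathbb ER\le s(d+1)\log\Big(1+\sum_i\mathbb E\|\phi_i\|^2\Big),\\\Big|\sum_i\langle\epsilon_i,B\phi_i\rangle\Big|^2\le R\Big(\sum_i\|B\phi_i\|^2+\|B\|_F^2\Big).\end{gathered}\tag{D.1}$$

Define the fit of Algorithm 1 on every path. Let $\Theta=(Hx_0,H)$, $B=(\hat g,\hat H)-\Theta$ and $E=\hat H-H$. The matrix $E$ is symmetric, with $\|E\|\le1$. Write
$$\delta(x)=\nabla\hat F(x)-\nabla F(x)=B(1,x-x_0),\qquad\beta=\sum_{t<T}\|\delta(x_t)\|^2+\|B\|_F^2.$$
Compare the fitted objective with its value at $\Theta$, and apply (D.1) with $\epsilon_t=\eta_t$ and $\phi_t=(1,x_t-x_0)$. This gives $\beta\le2\sqrt\beta(\sqrt R+\|\Theta\|_F)$. Hence $\mathbb E\beta\le Cd\ell$.

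**2. Accuracy in the noise directions.** Fix $1\le t\le N$ and put $K=\lfloor(T-1)/t\rfloor$. For $0\le i<K$, write $x_{(i+1)t}=A^tx_{it}+Y^{(i)}$. The $Y^{(i)}$ are IID, and $Y^{(0)}=Y_t$. With $\phi_i=(1,A^tx_{it}-x_0)$,
$$\delta(x_{(i+1)t})=B\phi_i+EY^{(i)}.$$
Expand the squares and apply (D.1) to the matrix $EB$, with $\epsilon_i=Y^{(i)}$. Completing the square gives
$$\sum_i\|EY^{(i)}\|^2\le\beta+R',\qquad\mathbb ER'\le Ctd\ell.$$
The leverage $h=Y_t^\top(\sum_iY^{(i)}Y^{(i)\top})^\dagger Y_t$ has mean at most $d/K$, by exchangeability. Also, $\|EY_t\|^2\le h\sum_i\|EY^{(i)}\|^2$. Therefore $\varrho=\max_{t\le N}\|EY_t\|$ satisfies
$$\mathbb E\varrho\le CN^2d\sqrt{\ell/T}\le T^{-2/5}.\tag{D.2}$$

**3. Exceptional events.** We use $\mathbb E\|x_t-x_0\|^2\le D^2+t$ and (B.1).

- Case 1 of the algorithm is $\mathcal F_{t_0}$-measurable and has probability at most $Ct_0/N^2$. Since $\mathbb E[2F(x_N)\mid\mathcal F_{t_0}]\le1+\|x_{t_0}\|^2/(N-t_0)$, it contributes at most $Ct_0/N$ to the risk.
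- Every point of $\mathcal K$ has loss at most $\|x_0\|^2/t_0+\sum_{t\le N}\|Y_t\|_H^2$. By independence, the event $\|x_0\|>N$ contributes at most $C/t_0$.
- Case 2 has probability at most $CN^{-4}$. When $\|x_0\|\le N$, its loss is at most $N^2$.

**4. The fitted output.** It remains to consider case 3 with $\|x_0\|\le N$. All expectations below are restricted to this event. On it, $\|x_t\|$, $\|Y_t\|$ and $\varrho$ are at most $2N^3$ for $t\le N$.

The increment of the quadratic $\hat F-F$ between two points equals their difference paired with $\delta$ at the midpoint. Hence
$$F(\hat x)-\min_{\mathcal K}F\le2\max_{t_0\le s,t\le N}\big\{\|x_0\|\,\|\delta(x_t)\|+|\langle Y_s,\delta(x_t)\rangle|\big\}.\tag{D.3}$$

Let $r=\lfloor\sqrt{t_0}\rfloor$. Some $t'\in(t-r,t]$ has $\|\delta(x_{t'})\|\le\sqrt{\beta/r}$. Since $\|A^t-A^{t'}\|\le2r/t_0$,
$$\|\delta(x_t)\|\le\sqrt{\beta/r}+2\varrho+2r\|x_0\|/t_0.$$
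The expected maximum of the first term in (D.3) is thus at most $D\sqrt{\mathbb E\beta/r}+2N\mathbb E\varrho+2D^2r/t_0$.

Let $\bar x$ average the first $m=\lfloor T^{1/5}\rfloor$ iterates. Then $\|\delta(\bar x)\|\le\sqrt{\beta/m}$. Symmetry of $E$ gives
$$|\langle Y_s,\delta(x_t)\rangle|=|\langle Y_s,\delta(\bar x)\rangle+\langle EY_s,x_t-\bar x\rangle|\le2N^3\sqrt{\beta/m}+\varrho(2N^3+\|\bar x\|).$$
Its expected maximum is at most
$$2N^3\sqrt{\mathbb E\beta/m}+2N^3\mathbb E\varrho+\sqrt{2N^3(D^2+m)\,\mathbb E\varrho}.$$
By (D.2), $\mathbb E\beta\le C\ell^4$ and $N\le T^{1/40}$, every contribution above is at most a fixed negative power of $T$. □

**Proof of Proposition 1.** Since $J\asymp\ell$, Lemma D.1 with (C.2) and (C.3) gives the bounds $Cd/\ell^5$ and $Cd/\ell^4$ for instances of dimension $d\le\ell^3$. In larger dimensions, both follow from Theorem 2.

For $d<J/2$, Lemma D.1 and (C.10) give the bound $CT^{-c/d}$. For $d\ge J/2$, the quantity $T^{-c/d}$ is bounded below by a positive constant. The risk is then at most $C/\ell^2$, by Theorem 2 or by Lemmas D.1 and C.1 with $\varepsilon=\infty$. Multiplying by $\gamma\sigma^2$ restores the original units. □
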